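\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\Normal}{\mathrm{Normal}(0,1)}
\newcommand{\G}{\mathcal G}

\begin{document}

\title[FDE Z-scores of overlapping patches]{Free Deterministic Equivalent Z-scores of Overlapping Patches:\\ Testing a 2D ARMA model on a single image}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Compound Wishart matrices, free deterministic equivalents, genus expansion, block Hankel matrices, 2D ARMA model}

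\begin{abstract}
The goodness of fit test based on free deterministic equivalent Z-scores needs $n$ independent images. We ask what happens when they are replaced by $n$ overlapping patches of one image. The genus expansion of the compound Wishart model survives, with each surface weighted by a sum over flows that depends only on the patches. This gives a corrected Z-score which is asymptotically standard normal for every arrangement of patches on a fine lattice, with no further bound on the overlap.

We also determine exactly when each part of the original test can be kept. For patches of order $n$ pixels, the original score needs an image of order $n^2$ pixels, and its centering needs $\gg n^{4/3}$ pixels. After one linear term is removed, randomly placed patches from $n^{3/2+o(1)}$ pixels need no correction at all. No arrangement lowers any of the three exponents.
\end{abstract}

\maketitle

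\section{Introduction}

Traces of powers of a sample covariance matrix are convenient test statistics, because their means and variances can be computed by counting surfaces. The count uses the independence of the samples. In this paper we study samples that share their pixels.

\subsection{Compound Wishart matrices and FDE Z-scores}
Let $(y(x))_{x\in\Z^2}$ be a centered stationary Gaussian field with covariance $r(x)=\E[y(x)y(0)]$, for instance a two dimensional autoregressive moving-average (2D ARMA) field. Fix a window $Q=\{0,\dots,H-1\}^2$ and a batch size $n$, and put
\[
d=H^2,\qquad \lambda=d/n,\qquad D=(r(p-q))_{p,q\in Q},\qquad m_j=d^{-1}\Tr D^j .
\]
If $n$ independent copies of $y$ are observed on $Q$, their normalized Gram matrix $W$ is a compound Wishart matrix with parameter $(\lambda,D)$. Hayase \cite{Hay} tests the model with the score
\[
\mathcal Z_\ell^\Box=\frac{\Tr W^\ell-\mu^\Box_\ell}{\sqrt{\Var^\Box_\ell}} .
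\]
Here $\mu_\ell^\Box$ and $\Var_\ell^\Box$ are polynomials in the numbers $\lambda m_j$. They come from the free deterministic equivalent (FDE) of Speicher and Vargas \cite{SV} and the genus expansion of Redelmeier \cite{Red}.

\subsection{Patches of one image}
Often only one image is available, and a batch is made by cutting patches from it.

\begin{defn}
A \emph{design} is a set $T\subset\Z^2$ with $|T|=n$. Its \emph{patches} are the sets $Q+t$, $t\in T$. From now on
\[
Y=\big(y(p+t)/\sqrt n\big)_{p\in Q,\,t\in T},\qquad W=Y^\top Y,\qquad S=YY^\top .
\]
\end{defn}

Disjoint patches use $nd$ pixels, and overlapping patches use far fewer. How much may the patches overlap before the test fails, and what should replace it then?

\subsection{Block Hankel matrices and dependent entries}
For patches on a grid, $Y$ is a multilevel block Hankel matrix. Loubaton \cite{Lou} located the spectrum of block Hankel matrices made of independent complex white noises, when the number of lags is $O(n^a)$ with $a<2/3$. Loubaton and Mestre \cite{LM} found a deterministic equivalent for independent colored series. These papers bound variances from above and do not identify the fluctuations. Central limit theorems for scalar Toeplitz and Hankel matrices, whose limit spectra are not of Wishart type, are in \cite{LSW}.

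The closest fluctuation results are those of Schenker and Schulz-Baldes \cite{SS} and of Friesen, L\"owe and Stolz \cite{FLS}. There the entries fall into small independent classes, and the variance splits according to the length of a cycle. For white noise and bounded overlap, our variance formula is of their type. Powers of overlap fractions also appear in the covariance of overlapping Wishart matrices \cite{DP} and in Welch's averaged periodogram \cite{Wel}. In our setting the field is colored, and a pixel may be used $n^{1-o(1)}$ times. The thresholds that we find lie at polynomially large overlaps.

\subsection{Our method}
We measure the overlap by two sequences of numbers.

\begin{defn}
Let $\nu(x)$ be the number of patches containing the pixel $x$. Put $\alpha(v)=|Q\cap(Q+v)|/d$, $\beta(v)=|T\cap(T+v)|/n$ and
\[
M_j=\frac1{nd}\sum_{x\in\Z^2}\nu(x)^{j+1},\qquad K_k=\sum_{v\in\Z^2}\big(\alpha(v)\beta(v)\big)^k .
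\]
\end{defn}

Both $ndM_1$ and $ndK_1$ count the solutions of $p+t=p'+t'$. Hence $M_1=K_1\ge K_2\ge\dots\ge1$. For disjoint patches all these numbers are $1$.

In Section 2 we split the FDE variance as $\Var_\ell^\Box=\sum_{k=1}^\ell\sigma_{\ell,k}$. For example,
\[
\sigma_{1,1}=2\lambda m_2,\quad \sigma_{2,1}=8(\lambda m_4+2\lambda^2m_1m_3+\lambda^3m_1^2m_2),\quad \sigma_{2,2}=4\lambda^2m_2^2 .
\]
The corrected variance is
\[
\Var_\ell^\ov=\sum_{k=1}^\ell K_k\,\sigma_{\ell,k}.
\]
The corrected mean $\mu_\ell^\ov$ is given in \eqref{muov}. It is also a polynomial in the $\lambda m_j$ whose coefficients do not depend on the model. For example,
\begin{equation}\label{mu3}
\mu_3^\ov=\mu_3^\Box+\lambda m_3\,(M_2+3M_1)/n .
\end{equation}

We let $n\to\infty$. The field, the window and the design may all depend on $n$, subject to the following conditions with a fixed $c_0>0$.
\begin{enumerate}
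\item[(A1)] $r(0)\ge c_0$ and $|r(x)|\le c_0^{-1}e^{-c_0|x|}$.
\item[(A2)] $c_0\le\lambda\le c_0^{-1}$.
\item[(A3)] $T\subset s\Z^2$ for an integer $s\le H$ with $s/\log n\to\infty$.
\end{enumerate}
Since $H$ has order $\sqrt n$, the mesh $s$ can be tiny compared with a patch. The subset $T$ is otherwise arbitrary. We write $\Rightarrow$ for convergence in law.

\begin{thm}\label{main}
Assume {\rm(A1)--(A3)} and fix $\ell\ge1$.
\begin{enumerate}
\item $(\Tr W^\ell-\mu_\ell^\ov)/\sqrt{\Var_\ell^\ov}\Rightarrow\Normal$.
\item For $\ell\le2$ we have $\mu_\ell^\ov=\mu_\ell^\Box$. For $\ell\ge3$, the convergence in {\rm(1)} holds with $\mu_\ell^\Box$ in place of $\mu_\ell^\ov$ if and only if $M_2=o(n\sqrt{M_1})$.
\item $\mathcal Z_\ell^\Box\Rightarrow\Normal$ if and only if $K_1\to1$.
\end{enumerate}
\end{thm}

If each pixel is used about $K$ times, the condition in (2) reads $K=o(n^{2/3})$.

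The largest factor $K_1$ can be removed. Let $\psi_\ell$ be the polynomial defined in \eqref{psi}; for example $\psi_2(x)=2x+2\lambda m_1$. For $\ell\ge2$ define the \emph{reduced statistic} and the \emph{reduced Z-score} by
\[
U_\ell=\Tr W^\ell-\Tr[\psi_\ell(D)(S-D)],\qquad
\mathcal R_\ell^\Box=\frac{U_\ell-\mu_\ell^\Box}{\sqrt{\Var_\ell^\Box-\sigma_{\ell,1}}} .
\]
The normalization of $\mathcal R_\ell^\Box$ ignores the overlap.

\begin{thm}\label{reduced}
Assume {\rm(A1)--(A3)} and fix $\ell\ge2$.
\begin{enumerate}
\item $(U_\ell-\mu_\ell^\ov)/\big(\sum_{k\ge2}K_k\sigma_{\ell,k}\big)^{1/2}\Rightarrow\Normal$.
\item $\mathcal R_\ell^\Box\Rightarrow\Normal$ if and only if $K_2\to1$ and, in the case $\ell\ge3$, also $M_2=o(n)$.
\end{enumerate}
\end{thm}

On a grid $K_2$ is comparable with $K_1$. For random positions, $K_2\to1$ is possible even when each pixel is used $n^{1/2-o(1)}$ times.

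Both theorems follow from a genus expansion in which each surface is weighted by a sum over $\Z^2$-valued flows (Proposition \ref{expansion}). It is an analogue, for finite subsets of an infinite group, of the expansion of matrix integrals over finite group algebras by Mulase and Yu \cite{MY}. The FDE mean consists of spheres and projective planes with one face. These carry no nonzero flow, so the mean is unaffected until the torus becomes visible.

\subsection*{Organization}
Section 2 fixes the notation for surfaces. Section 3 proves the expansion and the two theorems. Section 4 treats grids and random designs and finds the number of pixels that each test needs. Section 5 applies the same count to the largest eigenvalue, and Section 6 concludes.

\section{Preliminary}

\subsection{Basic notations}
We use the maximum norm $|x|$ on $\Z^2$, and $\tr=\Tr/d$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $c_0$ and on the fixed orders of the traces and cumulants. A quantity is \emph{negligible} if it is $O(n^{-a})$ for every $a$. We have $m_j\asymp1$, because $m_j\ge m_1^j=r(0)^j$ and $\|D\|\le\sum_x|r(x)|$.

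\subsection{Cumulants}
We write $\kappa_q$ for the joint cumulant of order $q$, and use three standard facts.

The first is Wick's formula. The joint cumulant of several products of centered jointly Gaussian variables is a sum over those perfect matchings of the factors which connect all the products. Each matching contributes the product of the covariances of its pairs.

The second is a theorem of Janson \cite[Theorem 1]{Jan}. If $\kappa_1(X_n)\to0$, $\kappa_2(X_n)\to1$ and $\kappa_q(X_n)\to0$ for all $q\ge4$, then $X_n\Rightarrow\Normal$.

The third is the convergence of types. If $X_n\Rightarrow\Normal$ and $a_n>0$, then $a_nX_n+b_n\Rightarrow\Normal$ if and only if $a_n\to1$ and $b_n\to0$.

\subsection{Gluings}
We use a geometric form of the premaps of \cite{Red}.

\begin{defn}
Take $q$ polygons with $2\ell_1,\dots,2\ell_q$ labeled sides, whose corners are alternately white and black. A \emph{gluing} $\pi$ is a perfect matching of the sides. Matched sides are identified white end to white end and black end to black end. The result is a closed surface carrying a bipartite graph with $\ell_*=\sum_i\ell_i$ edges and vertex set $V=V_\circ\cup V_\bullet$. We denote the set of connected gluings by $\G(\ell_1,\dots,\ell_q)$. For such a gluing put
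\[
\gamma(\pi)=\ell_*-|V|+1,\qquad w(\pi)=\prod_{u\in V_\circ}\lambda m_{\deg u}.
\]
Put $\rho(\pi)=\gamma(\pi)$ if the surface is orientable, and $\rho(\pi)=\gamma(\pi)-1$ otherwise.
\end{defn}

The number $\gamma$ is the cycle rank of the graph. It equals $q+1-\chi$, where $\chi$ is the Euler characteristic. Thus $\gamma\ge q-1$, with $\gamma=q-1$ exactly for the sphere and $\gamma=q$ exactly for the projective plane. The formulas of \cite[Lemmas 3.1 and 3.3]{Hay}, which we take as definitions, read
\[
\mu_\ell^\Box=\sum_{\pi\in\G(\ell),\ \gamma\le1}n^{1-\gamma}w(\pi),\qquad
\Var_\ell^\Box=\sum_{\pi\in\G(\ell,\ell),\ \gamma=1}w(\pi).
\]
In the second sum the graph has a unique cycle. We define $\sigma_{\ell,k}$ as the part of that sum in which the cycle has length $2k$.

Matching two adjacent sides is called a \emph{fold}. It shortens a polygon by two sides. Folding both polygons down to $2k$-gons and gluing these along their boundaries shows that $\sigma_{\ell,k}\asymp1$ for $1\le k\le\ell$.

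Let $u(e)$ be the white end of an edge $e$. The polynomial in the reduced statistic is
\begin{equation}\label{psi}
\psi_\ell(x)=\sum_{\pi\in\G(\ell),\ \gamma=0}\ \sum_{e}x^{\deg u(e)-1}\prod_{u\in V_\circ\setminus\{u(e)\}}\lambda m_{\deg u}.
\end{equation}

\begin{defn}
Label the white corners of the polygons by points of $Q$ and the black corners by points of $T$. Each side then has a \emph{pixel}, the sum of the labels of its ends. Let $\mathcal N(\pi)$ be the number of labelings in which matched sides have the same pixel. Put
\begin{equation}\label{muov}
\Omega(\pi)=\frac{\mathcal N(\pi)}{d^{|V_\circ|}n^{|V_\bullet|}},\qquad
\mu_\ell^\ov=\sum_{\pi\in\G(\ell)}n^{1-\gamma}\,w(\pi)\,\Omega(\pi).
\end{equation}
\end{defn}

Corners that belong to the same vertex may have different labels. This is the difference from independent samples.

\section{FDE Z-scores of overlapping patches}

We assume (A1)--(A3) unless we say otherwise, and first compare the overlap numbers.

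\begin{lem}\label{overlap}
For fixed $j\ge0$ and $a>0$ the following hold.
\begin{enumerate}
\item $M_j\le M_{j+1}\lesssim ns^{-2}M_j$.
\item $\sum_{t\in T}|\{t'\in T:|t'-t|\le aH\}|^j\lesssim nM_j$, with a constant depending on $a$.
\item $K_1^2\le 9ds^{-2}K_2$ and $(K_1-1)^2\le9ds^{-2}(K_2-1)$.
\item $M_3/n^2\lesssim K_2/s^2$.
\end{enumerate}
\end{lem}

\begin{proof}
The number $M_j$ is the $j$-th moment of $\nu$ under the probability measure $\nu/(nd)$. On the support of this measure $1\le\nu\le\lceil H/s\rceil^2$, which gives (1).

Tile $\Z^2$ by square cells $B$ of side $b=\lfloor H/2\rfloor$, and let $n_B=|T\cap B|$. Only boundedly many cells lie within distance $aH$ of a given cell, so the sum in (2) is $\lesssim\sum_Bn_B^{j+1}$. Every patch with position in $B$ covers the cell $B+(b,b)$. Hence $b^2\sum_Bn_B^{j+1}\le ndM_j$, and (2) follows.

There are at most $9d/s^2$ vectors $v\in s\Z^2$ with $\alpha(v)\ne0$. So (3) is the Cauchy--Schwarz inequality, applied with and without the term $v=0$.

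Finally $(\max\nu)^2\lesssim\sum_Bn_B^2\lesssim nM_1$. Thus $M_3\le(\max\nu)^2M_1\lesssim nK_1^2$, and (4) follows from (3).
\end{proof}

Fix a connected gluing. Order the two sides $(\tau,\tau')$ of each edge $e$, and choose a direction of rotation at each vertex $u$. For $e$ incident to $u$, put $\varepsilon(u,e)=1$ if the rotation crosses $e$ from $\tau$ to $\tau'$, and $\varepsilon(u,e)=-1$ otherwise. A \emph{flow} is a family $(v_e)$ such that
\begin{equation}\label{flow}
\sum_{e\ni u}\varepsilon(u,e)\,v_e=0
\end{equation}
at every vertex $u$.

\begin{lem}\label{rank}
The real flows form a space of dimension $\rho(\pi)$.
\end{lem}

\begin{proof}
There are $|V|$ equations in $\ell_*$ unknowns. A linear relation among the equations is a family $(x_u)$ with $x_u\varepsilon(u,e)+x_{u'}\varepsilon(u',e)=0$ for each edge $e=uu'$. By connectedness $|x_u|$ is constant, and one value determines all the others. So a nonzero relation exists exactly when the rotations can be chosen to cross every edge in opposite directions at its two ends. This says that the surface is orientable. The rank of the system is therefore $|V|-1$ in the orientable case and $|V|$ otherwise.
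\end{proof}

Given a labeling of the black corners, let $t(\tau)$ be the label of the black end of the side $\tau$, and put $v_e=t(\tau)-t(\tau')$. Then \eqref{flow} holds at each black vertex, because the sum telescopes. We call the labeling \emph{closed} if \eqref{flow} also holds at each white vertex.

\begin{lem}\label{count}\hfill
\begin{enumerate}
\item The number of closed labelings by points of $T$ with all $|v_e|<2H$ is $\lesssim n^{|V_\bullet|}M_\rho$. Moreover $\Omega(\pi)\lesssim M_\rho$.
\item Let $Q$ and $T$ be arbitrary finite sets such that each patch meets at most $L$ patches, itself included. Then $\Omega(\pi)\le L^\rho$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mathcal L$ be the vector space of closed real labelings. The kernel of the map to flows consists of the labelings that are constant on each black vertex. So $\dim\mathcal L\le|V_\bullet|+\rho$ by Lemma \ref{rank}.

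Choose a base corner at each black vertex. List the base corners first, and then the other corners of each black vertex in cyclic order from its base. Call a corner \emph{free} if its label is not a linear function on $\mathcal L$ of the earlier labels. All base corners are free, so at most $\rho$ other corners are free. Let $\rho_u$ of these belong to the vertex $u$. Working in each coordinate, we see that a closed $\Z^2$-valued labeling is determined by its free corners.

If all $|v_e|<2H$, each label is within $2\ell_*H$ of the base label of its vertex. By Lemma \ref{overlap}(2), the number of such closed labelings is $\lesssim\prod_{u\in V_\bullet}nM_{\rho_u}$. H\"older's inequality gives $\prod_uM_{\rho_u}\le M_\rho$. This proves the first claim.

Now take a labeling counted by $\mathcal N(\pi)$. Consecutive labels around a white vertex $u$ differ by $\varepsilon(u,e)v_e$. So the black labeling is closed, every $v_e$ lies in $Q-Q$, and the black labels leave at most $d$ choices at each white vertex. This gives $\Omega\lesssim M_\rho$. For (2), consecutive labels around a black vertex differ by an element of $Q-Q$, so their patches meet. Each free corner other than a base corner therefore has at most $L$ possible labels, given the earlier ones.
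\end{proof}

Next we sum over the labels at one white vertex. For $\mathbf v=(v_1,\dots,v_j)\in(\Z^2)^j$ put
\[
F(\mathbf v)=\sum_{p_1,\dots,p_j\in Q}\ \prod_{i=1}^jr(p_i-p_{i+1}+v_i),\qquad p_{j+1}=p_1 .
\]
Note that $F(0)=dm_j$. Let $F_0$ be the same sum with $r$ replaced by the indicator of $\{0\}$. Then $F_0(\mathbf v)=0$ unless $\sum_iv_i=0$, and in that case
\[
F_0(\mathbf v)=\Big|\bigcap_{i=1}^{j}(Q-v_1-\dots-v_{i})\Big| .
\]

\begin{lem}\label{trace}
Let $v_1,\dots,v_j\in s\Z^2$. Then $|F(\mathbf v)|\lesssim d$, and the following hold uniformly in $\mathbf v$.
\begin{enumerate}
\item If $\sum_iv_i\ne0$ or some $|v_i|\ge2H$, then $F_0(\mathbf v)=0$ and $F(\mathbf v)$ is negligible.
\item If $\sum_iv_i=0$, then $F(\mathbf v)=m_jF_0(\mathbf v)+O(H)$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $0\le F_0\le d$ and
\[
F(\mathbf v)=\sum_{\mathbf a\in(\Z^2)^j}r(a_1)\cdots r(a_j)\,F_0(\mathbf v-\mathbf a).
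\]
This gives $|F|\lesssim d$. A nonzero term requires $\sum a_i=\sum v_i$ and $|v_i-a_i|<H$ for all $i$. In case (1) this forces $|a_i|\ge s/j$ for some $i$. Such terms have a negligible sum by (A1) and (A3).

In case (2) only terms with $\sum a_i=0$ occur. Translating $Q$ by a vector $a$ changes it in $O(H|a|)$ points. Hence $|F_0(\mathbf v-\mathbf a)-F_0(\mathbf v)|\lesssim H\sum_i|a_i|$. It follows that $F(\mathbf v)=\theta F_0(\mathbf v)+O(H)$, where $\theta=\sum_{a_1+\dots+a_j=0}\prod_ir(a_i)$. Taking $\mathbf v=0$ shows that $\theta=m_j+O(1/H)$.
\end{proof}

\begin{prop}[Genus expansion with flows]\label{expansion}
We have
\[
\kappa_q(\Tr W^{\ell_1},\dots,\Tr W^{\ell_q})=\sum_{\pi\in\G(\ell_1,\dots,\ell_q)}n^{1-\gamma}\big(w(\pi)\Omega(\pi)+\mathcal E(\pi)\big),
\]
where $|\mathcal E(\pi)|\lesssim M_\rho/H$. If $\rho(\pi)=0$, then $\Omega(\pi)=1$ and $\mathcal E(\pi)$ is negligible.

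The same holds when arguments $\Tr W$ are replaced by $\Tr(D^aS)$ with fixed $a\ge0$. Each such replacement adds $a$, in $w(\pi)$, to the degree of the white vertex that contains the white corner of the corresponding $2$-gon.
\end{prop}

\begin{proof}
The variable $n^\ell\Tr W^\ell$ is a sum over the labelings of a $2\ell$-gon. Each term is the product of the values of $y$ at the pixels of the sides. Apply Wick's formula, fix the black labels, and sum over the white labels. Since $r$ is even, the gluing $\pi$ contributes
\[
n^{-\ell_*}\sum_{\text{black labelings}}\ \prod_{u\in V_\circ}F(\mathbf v^u),
\]
where $\mathbf v^u$ lists the vectors $\varepsilon(u,e)v_e$ in cyclic order around $u$. A factor $D^a$ at a corner inserts $a$ zeros into this list. The same sum with $F_0$ in place of $F$ equals $\mathcal N(\pi)$.

There are $n^{\ell_*}$ black labelings. By Lemma \ref{trace}(1), those not counted in Lemma \ref{count}(1) have a negligible total. For each remaining labeling, Lemma \ref{trace}(2) gives
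\[
\prod_uF(\mathbf v^u)=\prod_um_{\deg u}F_0(\mathbf v^u)+O(d^{|V_\circ|}/H).
\]
Sum this using Lemma \ref{count}(1), and note that $n^{-\ell_*}d^{|V_\circ|}n^{|V_\bullet|}=n^{1-\gamma}\lambda^{|V_\circ|}$. We obtain the expansion and the bound on $\mathcal E$.

If $\rho=0$, the closed labelings are the $n^{|V_\bullet|}$ labelings with all $v_e=0$. For them $F_0=d$ and $F=dm_{\deg u}$ exactly.
\end{proof}

We need the value of $\Omega$ in two cases.

\begin{lem}\label{values}\hfill
\begin{enumerate}
\item If two polygons are glued into a sphere whose cycle has length $2k$, then $\Omega=K_k$.
\item For every $\ell\ge3$ there is a gluing in $\G(\ell)$ with $\gamma=2$ and $\Omega=M_2$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Removing leaves one at a time shows that a flow vanishes off the cycle. On the cycle it takes the values $\pm v$, with a fixed pattern of signs. Every $v\in\Z^2$ gives a flow, since $\rho=1$. Fix $v$. At a black vertex of the cycle, the corners form two arcs whose labels differ by $\pm v$. This allows $n\beta(v)$ choices. A white vertex of the cycle allows $d\alpha(v)$ choices, and every other vertex allows $n$ or $d$. Multiply these numbers and sum over $v$.

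(2) Match the opposite sides of a hexagon with corners $p_1,t_1,p_2,t_2,p_3,t_3$. There are two vertices, so $\gamma=2$. The conditions on the labels are
\[
p_1+t_1=p_3+t_2,\qquad p_2+t_1=p_3+t_3,\qquad p_2+t_2=p_1+t_3 .
\]
The third follows from the first two. Therefore
\[
\mathcal N=\sum_{t_1,t_2,t_3\in T}\big|(Q-t_1)\cap(Q-t_2)\cap(Q-t_3)\big|=\sum_x\nu(x)^3,
\]
where we used that $-Q$ is a translate of $Q$. So $\Omega=M_2$. For $\ell>3$, first fold the polygon down to a hexagon. A fold creates a leaf with an unconstrained label and forces the two neighboring corners to have equal labels. Thus it changes neither $\gamma$ nor $\Omega$.
\end{proof}

\begin{rmk}
The hexagon has three other gluings with two vertices. They are Klein bottles, and up to symmetry their conditions are $p_1+t_1=p_2+t_2$, $p_2+t_1=p_3+t_3$ and $p_3+t_2=p_1+t_3$. Adding these gives $t_1=t_3$, and then $p_2=p_3$. So $\Omega=M_1$, which proves \eqref{mu3}.
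\end{rmk}

\begin{lem}\label{first}
Let $X=\Tr W^\ell$ and $X'=\Tr[\psi_\ell(D)S]$. In the expansion of each of $\kappa_2(X,X)$, $\kappa_2(X,X')$ and $\kappa_2(X',X')$, the spheres with a cycle of length two have the same total $w$-weight, namely
\[
\sigma_{\ell,1}=2\lambda\tr\big[(D\psi_\ell(D))^2\big].
\]
In the last two expansions there are no other spheres.
\end{lem}

\begin{proof}
On a sphere with two faces, the cycle consists of the edges whose sides belong to different polygons. If one polygon is a $2$-gon, the cycle therefore has length two.

Cut such a sphere along a cycle of length two, and close each disc by gluing its two boundary sides together. We obtain two gluings of single polygons, each with $\gamma=0$ and with a marked edge. Conversely, the two marked edges can be slit open and the discs glued together in exactly two ways. The white ends of the marked edges, of degrees $i$ and $j$, merge into a vertex of weight $\lambda\tr(D^iD^j)$. The other white vertices are unchanged.

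The total weight is thus $2\lambda\tr[\phi_1(D)\phi_2(D)]$. Here $\phi_1$ and $\phi_2$ are the sums of the weights of the marked gluings of the two polygons, with $x^i$ in place of $\lambda m_i$ at the marked white vertex. For $X$ this sum is $x\psi_\ell(x)$ by \eqref{psi}. For $\Tr(D^aS)$ it is $x^{a+1}$, so for $X'$ it is again $x\psi_\ell(x)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{reduced}]
By Lemma \ref{overlap}(1),
\begin{equation}\label{tail}
n^{1-\gamma}M_\rho\lesssim n^{1-j}M_j\qquad\text{whenever }\gamma\ge j .
\end{equation}

\emph{The mean.} Since $\E S=D$, the variables $\Tr W^\ell$ and $U_\ell$ have the same mean. A gluing of one polygon with $\gamma\le1$ is a sphere or a projective plane, and in both cases $\rho=0$. By Proposition \ref{expansion}, \eqref{tail}, the inequality $M_2^2\le M_1M_3$ and Lemma \ref{overlap},
\[
|\E\Tr W^\ell-\mu_\ell^\ov|\lesssim\frac{M_2}{nH}\le\Big(\frac{M_1}{d}\Big)^{1/2}\Big(\frac{M_3}{n^2}\Big)^{1/2}=o(\sqrt{K_2}).
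\]

\emph{The variance.} For two polygons, the spheres have errors $\mathcal E=O(M_1/H)$. The gluings with $\gamma=2$ are projective planes, so they have $\rho=1$ and contribute $O(M_1/n)$. Those with $\gamma\ge3$ contribute $O(M_3/n^2)$. All three quantities are $o(K_2)$ by Lemma \ref{overlap}(3) and (4). Lemmas \ref{values}(1) and \ref{first} now give
\begin{align*}
\kappa_2(\Tr W^\ell)&=\sum_{k\ge1}K_k\sigma_{\ell,k}+o(K_2),\\
\kappa_2(U_\ell)&=(1-2+1)K_1\sigma_{\ell,1}+\sum_{k\ge2}K_k\sigma_{\ell,k}+o(K_2).
\end{align*}
The main terms have orders $K_1$ and $K_2$ respectively, and $K_1\ge K_2\ge1$.

\emph{Higher cumulants.} For $q\ge4$ polygons we have $\gamma\ge3$. The coefficients of $\psi_\ell$ are bounded. So the $q$-th cumulants of both $\Tr W^\ell$ and $U_\ell$ are $O(M_3/n^2)=o(K_2)$. Janson's theorem proves part (1) of both theorems.

\emph{The criteria.} We have
\[
\mu_\ell^\ov-\mu_\ell^\Box=\sum_{\pi\in\G(\ell),\ \gamma\ge2}n^{1-\gamma}w(\pi)\Omega(\pi).
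\]
The sum is empty for $\ell\le2$, because $|V|\ge2$. For $\ell\ge3$ all its terms are positive, so \eqref{tail} and Lemma \ref{values}(2) show that it is $\asymp M_2/n$. Since $\Var_\ell^\ov\asymp M_1$, the convergence of types gives Theorem \ref{main}(2).

Next, $\Var_\ell^\ov-\Var_\ell^\Box\asymp K_1-1$. So $K_1\to1$ is necessary in Theorem \ref{main}(3). It is also sufficient, because it implies $M_2/n\lesssim M_1/s^2\to0$. In the same way $\sum_{k\ge2}(K_k-1)\sigma_{\ell,k}\asymp K_2-1$, which gives Theorem \ref{reduced}(2).
\end{proof}

\section{Application to 2D ARMA model}

Consider a 2D ARMA model whose AR polynomial has no zero on the torus $|z_1|=|z_2|=1$. Its stationary solution has a real analytic spectral density, so (A1) holds. No truncation to an MA model is needed. For an MA model, $D$ has the same nonzero eigenvalues as the matrix $B^\top B$ of \cite{Hay}, so the numbers $\lambda m_j$ agree with the ones used there.

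\begin{defn}
The \emph{grid design} with stride $s$ is $T=s\{0,\dots,N-1\}^2$, where $n=N^2$ and $h=H/s$ is an integer.
\end{defn}

\begin{prop}\label{grid}
For grid designs satisfying {\rm(A1)--(A3)},
\[
K_k\sim\Big(\sum_{|j|<h}\big(1-|j|/h\big)^k\Big)^2,\qquad M_1\sim h^2,\qquad M_2\sim h^4 .
\]
For $\ell\ge3$, the FDE mean is a valid centering in Theorem \ref{main}{\rm(1)} if and only if $s/H^{1/3}\to\infty$. If $h^3/n\to a\in(0,\infty)$, then
\[
\frac{\Tr W^3-\mu_3^\Box}{\sqrt{\Var_3^\ov}}-\frac{a\,\lambda m_3}{\sqrt{\sigma_{3,1}+\frac49\sigma_{3,2}+\frac14\sigma_{3,3}}}\Rightarrow\Normal .
\]
\end{prop}

\begin{proof}
We have $h/N\lesssim1/s\to0$. Hence $\beta(v)\to1$ uniformly over $v\in s\Z^2$ with $|v|<H$. Also $\alpha(sj_1,sj_2)=(1-|j_1|/h)(1-|j_2|/h)$ for these vectors. This gives $K_k$.

Next, $\nu\le h^2$, with equality on $s^2(N-h+1)^2$ pixels. These pixels carry a fraction $1-o(1)$ of the total mass $nd$, so $M_j\sim h^{2j}$. The criterion of Theorem \ref{main}(2) becomes $h^3=o(n)$, and $n\asymp H^2$. The last claim follows from Theorem \ref{main}(1) and \eqref{mu3}, since $K_k\sim4h^2/(k+1)^2$ as $h\to\infty$.
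\end{proof}

\begin{rmk}
For half overlap, $h=2$, we get $K_1\to4$ and $K_2\to9/4$. The rule $|\mathcal Z_2^\Box|>1.96$ has nominal level $0.05$. With half overlap it rejects a correct model with asymptotic probability between $0.19$ and $0.33$.
\end{rmk}

We now find how many pixels each version of the test needs. The lower bounds hold for all designs satisfying (A3).

\begin{thm}\label{pixels}
Assume {\rm(A1)--(A3)}, and let $A=|Q+T|$ be the number of pixels used.
\begin{enumerate}
\item If $\mathcal Z_\ell^\Box\Rightarrow\Normal$, then $A\sim nd$.
\item If $\ell\ge3$ and $\mu_\ell^\Box$ is a valid centering in Theorem \ref{main}{\rm(1)}, then $A/n^{4/3}\to\infty$. For grid designs the converse holds.
\item If $s=o(H)$ and $\mathcal R_\ell^\Box\Rightarrow\Normal$, then $A/(sn^{3/2})\to\infty$.
\item Let $T$ be a uniformly random $n$-element subset of $s\{0,\dots,N-1\}^2$, independent of $y$. If $(sN)^2/(sn^{3/2})\to\infty$, then $\mathcal R_\ell^\Box\Rightarrow\Normal$ for every $\ell\ge2$. The patches lie in a square of $(1+o(1))(sN)^2$ pixels.
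\end{enumerate}
\end{thm}

\begin{proof}
Since $\sum_x\nu(x)=nd$, the Cauchy--Schwarz inequality gives $nd/K_1\le A\le nd$. So (1) follows from Theorem \ref{main}(3).

For (2), the inequality $M_2\ge M_1^2$ and Theorem \ref{main}(2) give $K_1=o(n^{2/3})$. For a grid $A\sim nd/h^2$, and the converse follows from Proposition \ref{grid}.

For (3), Theorem \ref{reduced}(2) gives $K_2\to1$. Then $K_1=o(H/s)$ by Lemma \ref{overlap}(3).

For (4), put $\delta=n/N^2$ and $b=9d/s^2$. The hypothesis says that $b\delta^2\to0$. Since $b\lesssim n$, it also gives $(b\delta)^2=o(n)$. Any $j$ distinct sites all lie in $T$ with probability at most $\delta^j$. For $v\ne0$, the number $n\beta(v)$ counts the pairs $\{x,x+v\}\subset T$. Two such pairs cover four, three or two sites, so
\[
\E(n\beta(v))^2\le N^4\delta^4+2N^2\delta^3+N^2\delta^2\le n^2\delta^2+3n\delta .
\]
Hence $\E(K_2-1)\le b\delta^2+3b\delta/n\to0$. Moreover $nM_2$ is at most the number of triples $(t,t',t'')\in T^3$ with $|t'-t|<H$ and $|t''-t|<H$. Hence $\E M_2\le1+3b\delta+(b\delta)^2=o(n)$.

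Thus $K_2\to1$ and $M_2/n\to0$ in probability. Every subsequence has a further subsequence along which both limits hold almost surely. There we apply Theorem \ref{reduced}(2) conditionally on $T$. Finally, the patches lie in a square of side $sN+H\sim sN$.
\end{proof}

With $s=\lceil\log^2n\rceil$, part (4) needs only $n^{3/2+o(1)}$ pixels. A grid on the same image has $K_2=n^{1/2-o(1)}$. The next proposition shows that the saving costs the reduced score of order two no local power: its limit under an alternative is the same as for disjoint patches.

\begin{prop}
Assume {\rm(A2)}, {\rm(A3)} and $K_2\to1$. Let $g$ be a fixed summable function on $\Z^2$. Suppose that $\mathcal R_2^\Box$ is computed from the covariance $r$, that the data have covariance $r'=r+g/H$, and that both satisfy {\rm(A1)}. Then
\[
\mathcal R_2^\Box-\frac{\sum_xg(x)^2+\lambda g(0)^2}{2\lambda m_2}\Rightarrow\Normal .
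\]
\end{prop}

\begin{proof}
Since $\mu_2^\Box=n(\lambda m_2+\lambda^2m_1^2)+\lambda m_2$, the numerator of $\mathcal R_2^\Box$ is
\[
R(D)=\Tr(S-D)^2-2\lambda m_1\Tr(S-D)-n\lambda^2m_1^2-\lambda m_2 .
\]
Use primes for quantities computed from $r'$. Put $\Delta=D'-D$ and $\Gamma=\Delta+n^{-1}(\Tr\Delta)I$. Then
\[
R(D)-R(D')=\Tr\Delta^2+n^{-1}(\Tr\Delta)^2+\lambda(m_2'-m_2)+2\Tr[\Gamma(S-D')].
\]
The first term tends to $\sum_xg(x)^2$, and the second equals $\lambda g(0)^2$. The third tends to zero because $\|\Delta\|=O(1/H)$.

The last term is centered. The variable $\Tr(\Gamma S)$ is a quadratic form in $y$ whose matrix lies between $\pm\|\Gamma\|\operatorname{diag}(\nu)/n$. The squared Frobenius norm of this matrix is at most $\|\Gamma\|^2\lambda K_1=O(K_1/d)=O(s^{-2})$. The covariance operator of $y$ is bounded, so the variance of the last term tends to zero. Now apply Theorem \ref{reduced}(2) to $R(D')/(2\lambda m_2')$.
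\end{proof}

\section{Overlap as fractional amplification}

In \cite{Hay} the FDE is reached by multiplying $d$ and $n$ by a large factor $\mathfrak a$. Lemma \ref{count}(2) says that, for white noise, an overlap $L$ increases the moments no more than an amplification by $\mathfrak a=1/L$. That bound has no constant, so it applies to growing powers. We do not assume (A3) in this section.

\begin{prop}\label{norm}
Let $y$ be standard white noise. Let $Q$ and $T$ be arbitrary finite sets, of sizes $d$ and $n$, such that each patch meets at most $L\le n$ patches. Let $G$ be a $\lceil d/L\rceil\times\lceil n/L\rceil$ matrix of independent standard normal variables. Then for all $\ell\ge1$,
\[
\E\Tr W^\ell\le L\,(L/n)^\ell\,\E\Tr(G^\top G)^\ell .
\]
If {\rm(A2)} holds and $L=o(n/\log n)$, then $\E\|Y\|\le1+\sqrt\lambda+o(1)$. For grid designs with $h\le N/2$, on the other hand, one may take $L\asymp h^2$, and $\E\|Y\|\gtrsim\sqrt{h^2\log n/n}$.
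\end{prop}

\begin{proof}
By Wick's formula, Lemma \ref{count}(2) and $\rho\le\ell-|V|+1$,
\[
\E\Tr W^\ell=n^{-\ell}\sum_{\pi\in\G(\ell)}\mathcal N(\pi)\le L\,(L/n)^\ell\sum_{\pi\in\G(\ell)}(d/L)^{|V_\circ|}(n/L)^{|V_\bullet|}.
\]
Rounding $d/L$ and $n/L$ up turns the last sum into $\E\Tr(G^\top G)^\ell$.

An $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+x$ with probability at most $e^{-x^2/2}$ \cite{DS}. Therefore, with an absolute constant $C$,
\[
\E\|Y\|\le(2n)^{1/2\ell}\big(1+\sqrt\lambda+C\sqrt{\ell L/n}\big).
\]
Choose $\ell$ with $\log n\ll\ell\ll n/L$.

For a grid, keep only the rows in $s\Z^2$ and test $Y$ against two normalized plane waves of frequency $\omega$. This gives
\[
\|Y\|\ge\frac1{hN^2}\max_\omega\Big|\sum_{x\in\Z^2}\nu(sx)e^{i\omega\cdot x}y(sx)\Big| .
\]
We have $\nu(sx)=h^2$ for $x$ in a square of side $N'=N-h+1\ge N/2$. By Jensen's inequality, dropping the other terms does not increase the expected maximum. At the Fourier frequencies of this square, the remaining sums include $\asymp n$ independent Gaussian variables of variance $h^4N'^2$. The expected maximum is thus $\gtrsim h^2N\sqrt{\log n}$.
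\end{proof}

The number $(1+\sqrt\lambda)^2$ is the upper edge of the FDE, so $n/\log n$ is the exact order of overlap at which this edge stops controlling the largest eigenvalue. Proposition \ref{norm} covers the real version of the model of \cite{Lou}, where $L=O(n^a)$ with $a<2/3$ is assumed and the lower edge is treated as well. The general matrix concentration inequality of \cite{BBvH} gives the upper edge for $L=o(n/\log^3n)$.

\section{Conclusion}

The FDE test can be run on a single image. The model still enters only through the moments of $D$, and the design enters through coefficients that can be computed once. For evenly covered images, the original score fails as soon as the mean overlap stays above $1$, and the FDE mean fails at overlap $n^{2/3}$. The reduced score of a random design needs no correction up to overlap $n^{1/2-o(1)}$.

We have treated Gaussian fields and traces of fixed powers. Some separation of the positions is necessary for a colored field, since $\E\Tr W^2$ contains the term $\lambda^2\sum_{t\ne t'}r(t-t')^2$. We do not claim that (A3) is the weakest possible condition.

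\end{document}
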